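\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetArgSty{textrm}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\TV}{\textsc{Threshold-Vote}}
\newcommand{\RT}{\textsc{Random-Threshold}}
\newcommand{\LF}{\textsc{Leader-Follower}}
\newcommand{\RL}{\textsc{Random-Leader}}

\title{\bf Optimal Truthful Mechanisms for Constrained Obnoxious Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
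\allowdisplaybreaks
\maketitle

\begin{abstract}
We study how to place obnoxious facilities at candidate locations on the real line. Every agent has a private position, the set of facilities that affect her is public, and her utility is the sum of her distances from these facilities. The objective is the total utility. For two facilities, Kanellopoulos and Voudouris showed that the best approximation ratio of randomized strategyproof mechanisms lies between $3/2$ and $2$, and between $3/2$ and about $1.522$ if every agent is affected by both facilities. We close both gaps with a universally strategyproof mechanism whose ratio is $3/2$. When there are $k$ facilities and every agent is affected by all of them, we determine the optimal ratios for every $k$. The randomized ratio is $3/2$, and the deterministic ratio is $3k/(2k-1)$ for odd $k$ and $(\sqrt{k^2+2k+4}-k+2)/2$ for even $k$. In contrast, when agents may be affected by different facilities, we show that $3/2$ is not attainable for $k=5$ or for any $k\geq 7$.
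\end{abstract}

\section{Introduction}
A planner who has to choose sites for a landfill or a power plant would like to keep them far from the residents, but may have to rely on the residents to say where they are. If payments are not available, the rule that chooses the sites must by itself make honest reporting a dominant strategy. The research program of {\em approximate mechanism design without money}, which goes back to \citet{PT13}, asks how much welfare such {\em strategyproof} rules must give up. \citet{CYZ13} posed this question for {\em obnoxious} facilities, and the survey of \citet{survey} describes many later variants.

We work in the model of \citet{KV24}. Facilities can be built only at given candidate locations on a line, and each location has room for one facility. The agents have {\em optional preferences}: each of them is affected by a publicly known subset of the facilities, and wants to maximize the sum of her distances from them. For two facilities, \citeauthor{KV24} determined the best approximation of the social welfare by deterministic strategyproof mechanisms. It is $3$ in general, and $\sqrt3$ in the {\em non-optional} case, where everyone is affected by both facilities. For randomized mechanisms they proved a lower bound of $3/2$, and upper bounds of $2$ in general and $(5+4\sqrt2)/7\approx1.522$ in the non-optional case. They left both gaps as open problems.

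The bound of $2$ cannot be improved by a mechanism that always puts one facility at each end of the line, since all agents may live at the same end. A better mechanism must sometimes send both facilities to the same side, where they compete for the outermost location. The decisions for the two facilities are then linked, and an agent who is affected by both may try to use her influence on one facility to move the other.

\subsection{Our Contribution}
Our main result is that, for two facilities and arbitrary optional preferences, there is a universally strategyproof mechanism with approximation ratio $3/2$ (Theorem~\ref{thm:main}). This is optimal even among mechanisms that are only strategyproof in expectation, and it solves both open problems. Table~\ref{tab:overview} lists this and our other bounds for the candidate-location model, which is defined in Section~\ref{sec:model}.

\renewcommand{\arraystretch}{1.3}
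\begin{table}[t]
\centering
\begin{tabular}{lll|cc}
Preferences & Facilities & Mechanisms & Previously & This paper\\
\hline
General & $k=2$ & Randomized & $[3/2,\,2]$ & $3/2$\\
Non-optional & $k=2$ & Randomized & $[3/2,\,1.522]$ & $3/2$\\
Non-optional & any $k$ & Randomized & & $3/2$\\
Non-optional & any $k$ & Deterministic & $3$ ($k=1$), $\sqrt3$ ($k=2$) & $\gamma_k$\\
General & $k=5$, $k\geq7$ & Randomized & & $>3/2$\\
\hline
\end{tabular}
\caption{The best approximation ratio of strategyproof mechanisms. The new bounds in the first four rows are tight, and $\gamma_k$ is defined in~\eqref{eq:gamma}.}
\label{tab:overview}
\end{table}

We begin with non-optional preferences, for which we allow any number $k$ of facilities (Section~\ref{sec:non}). We prove that the optimal deterministic ratio is
\begin{equation}\label{eq:gamma}
\gamma_k=\begin{cases}
\dfrac{3k}{2k-1} & \text{if $k$ is odd,}\\[10pt]
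\dfrac{\sqrt{k^2+2k+4}-k+2}{2} & \text{if $k$ is even.}
\end{cases}
\end{equation}
The sequence starts with $3,\sqrt3,9/5,\sqrt7-1$ and tends to $3/2$. We also prove that the optimal randomized ratio is $3/2$ for every $k$. For the latter, we bound the {\em additive} loss of a vote with a random threshold, and cancel this loss by mixing the vote with a lottery that ignores the reports.

In Section~\ref{sec:two} we obtain an additive bound of the same kind for two facilities with general preferences. One facility, the leader, is drawn with probability proportional to the number of agents it affects. The two facilities are then placed by votes with complementary random thresholds $\theta$ and $1-\theta$. An agent who is affected by both facilities votes for a side only if she wants {\em both} facilities there, and abstains otherwise. This rule makes the mechanism strategyproof, and most of the analysis goes into showing that the additive bound survives the abstentions and the competition for locations. The mechanism also applies to the minimum-distance model of \citet{HLF25}, where it improves their randomized upper bound from $2$ to $3/2$ (Corollary~\ref{cor:distance}).

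Finally, Section~\ref{sec:many} shows that the main result does not extend to all numbers of facilities. With general preferences, the randomized ratio is at least $35/23$ for $k=5$, and is larger than $3/2$ for every $k\geq7$.

\subsection{Related Work}
The closest work is that of \citet{KV24}, and we borrow three ideas from it. Their \textsc{$\alpha$-Statistic} and \textsc{Uniform-Statistic} mechanisms consult two complementary quantiles of the agents, which are fixed in the former and random in the latter; our thresholds generalize this. Their \textsc{Equiprobable-LR} mechanism is the report-independent lottery in our main mechanism. Our lower bounds in Section~\ref{sec:non} extend their instances from two to $k$ facilities, and for $k=2$ these lower bounds are theirs. Before their work, the non-optional two-facility problem had been studied by \citet{GLW22} and \citet{ZLNF24}, whose results placed the deterministic ratio between $3/2$ and $2$.

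For one obnoxious facility on a segment, \citet{CYZ13} gave a deterministic $3$-approximation and a randomized $3/2$-approximation that use only the endpoints, so our upper bounds are not new for $k=1$. When the entire segment is available, \citet{FS15} proved a randomized lower bound of $2/\sqrt3$. Our threshold votes are of the generalized median type of \citet{Moulin80}, and a vote between two locations with a uniformly random threshold is a random dictatorship. The averaging argument of Section~\ref{sec:many} is in the spirit of lower bounds for impartial selection \citep{AFPT11}.

A different way to constrain two facilities is to require a minimum distance between them \citep{XLLD21}. \citet{HLF25} combined this constraint with optional preferences over obnoxious facilities, and placed the randomized ratio between $14/13$ and $2$. \citet{LPS23} also studied agents who dislike only some facilities. In their model the positions are known, the preferences are private, and only the closest disliked facility matters.

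\section{Model}\label{sec:model}
There are $n$ agents, $k$ facilities $F_1,\dots,F_k$, and a finite multiset $A$ of at least $k$ real {\em candidate locations}. Agent $i$ has a private position $x_i\in\mathbb{R}$, and we write $d(i,y)=|x_i-y|$. The set $N_j$ of agents affected by $F_j$ is public, and $n_j=|N_j|$. Agents affected by no facility are ignored. Preferences are {\em non-optional} if every $N_j$ contains all agents.

A {\em solution} $\by=(y_1,\dots,y_k)$ assigns distinct elements of the multiset $A$ to the facilities, so a point can host as many facilities as it has copies in $A$. The {\em utility} of agent $i$ and the {\em social welfare} are
\[
u_i(\by)=\sum_{j:\,i\in N_j}d(i,y_j)
\qquad\text{and}\qquad
\SW(\by)=\sum_i u_i(\by)=\sum_{j} n_j\, g_j(y_j),
\]
where $g_j(y)$ is the average of $d(i,y)$ over $i\in N_j$. Averages and fractions over an empty set are taken to be $0$. We denote the maximum social welfare of a solution by $\OPT$.

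A {\em mechanism} maps the reported positions and the public data to a solution $\bw$, possibly at random. It is {\em strategyproof} if no agent can raise her expected utility by reporting a false position, whatever the others report. It is {\em universally strategyproof} if it runs a deterministic strategyproof mechanism drawn from a distribution that does not depend on the reports. Its {\em approximation ratio} is the smallest $\rho$ such that $\OPT\leq\rho\cdot\E[\SW(\bw)]$ in every instance. Our randomized mechanisms are universally strategyproof, while our randomized lower bounds assume only strategyproofness.

We will repeatedly use two facts. First, each $g_j$ is convex, so over any finite set of locations it is maximized at the leftmost or the rightmost one. Second, by the triangle inequality, if at most a fraction $\varphi$ of $N_j$ is strictly farther from $y$ than from $y'$, then
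\begin{equation}\label{eq:basic}
g_j(y)-g_j(y')\leq\varphi\cdot|y-y'|.
\end{equation}

\section{Non-Optional Preferences}\label{sec:non}
In this section $k\geq1$ is arbitrary and all agents are affected by all facilities. We write $g$ for the common function $g_j$. Let $L_1\geq\dots\geq L_k$ be the $k$ leftmost elements of $A$, and let $R_1\geq\dots\geq R_k$ be the $k$ rightmost ones. Both lists run from right to left, they may overlap, and $L_t\leq R_t$ for all $t$. For $t=0,\dots,k$, let
\[
\by^t=(R_1,\dots,R_t,L_{t+1},\dots,L_k).
\]
This solution consists of the $t$ rightmost and the $k-t$ leftmost elements of $A$. An optimal solution is obtained by taking, $k$ times, a remaining element with the largest value of $g$. By convexity we can always take an extreme remaining element, so some $\by^t$ is optimal.

\subsection{Deterministic Mechanisms}
The $\TV$ mechanism has real parameters $\theta_1\leq\dots\leq\theta_k$. For each $t$, it lets the agents vote on whether $F_t$ goes to $L_t$ or to $R_t$; see Mechanism~\ref{mech:tv}.

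\begin{algorithm}[ht]
\caption{$\TV(\theta_1,\dots,\theta_k)$}\label{mech:tv}
{\bf Input:} Reported positions\;
{\bf Output:} A solution $\bw=(w_1,\dots,w_k)$\;
\For{$t=1,\dots,k$}{
 $b_t\gets$ the fraction of agents with $x_i<(L_t+R_t)/2$\;
 $w_t\gets R_t$ if $b_t>\theta_t$, and $w_t\gets L_t$ otherwise\;
}
\end{algorithm}

\begin{theorem}\label{thm:tv-sp}
For non-optional preferences, $\TV$ returns one of the solutions $\by^0,\dots,\by^k$ and is strategyproof.
\end{theorem}

\begin{proof}
The midpoints $(L_t+R_t)/2$ are non-increasing in $t$, and hence so are the fractions $b_t$. The thresholds are non-decreasing, so the indices with $b_t>\theta_t$ form a prefix. This proves the first claim. A truthful agent weakly prefers $R_t$ if she is counted in $b_t$, and weakly prefers $L_t$ otherwise. Her true report therefore maximizes $d(i,w_t)$ for every $t$ at once.
\end{proof}

We use evenly spaced thresholds. Let $h=\lceil k/2\rceil$, and let $z$ be the smaller root of
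\begin{equation}\label{eq:z}
(h-z)(k+1-h-z)=z\,(k+1-2z).
\end{equation}
That is, $z=(k+1)/6$ for odd $k$, and $z=(2k+2-\sqrt{k^2+2k+4})/6$ for even $k$. In both cases $0<z<k/2$ and $k/(k-2z)=\gamma_k$. Define
\[
\theta^*_t=\frac{t-z}{k+1-2z}\qquad (t=1,\dots,k).
\]
These numbers need not lie in $[0,1]$. Over the integers, $(t-z)(k+1-t-z)$ is maximized at $t=h$. Hence \eqref{eq:z} gives
\begin{equation}\label{eq:theta}
\theta^*_t\,(k+1-t-z)=(1-\theta^*_t)(t-z)\leq z\quad\text{for all $t$, with equality for $t=h$.}
\end{equation}

\begin{theorem}\label{thm:det-upper}
For $k$ facilities and non-optional preferences, the approximation ratio of $\TV(\theta_1^*,\dots,\theta_k^*)$ is at most $\gamma_k$.
\end{theorem}

\begin{proof}
Let $\by^t$ be the output, and let $\by^s$ be an optimal solution with $|s-t|$ as small as possible. There is nothing to prove if $s=t$.

Suppose that $s>t$. Since $\by^{s-1}$ is not optimal, we have $g(R_s)>g(L_s)$, and so the convex function $g$ is non-decreasing on $[R_s,\infty)$. With $G=g(R_{t+1})>0$, this gives
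\[
g(R_j)\geq G\quad\text{for } j\leq t,\qquad g(R_j)\leq G\quad\text{for } t<j\leq s.
\]
Let $b=b_{t+1}\leq\theta^*_{t+1}$. Fix $j>t$ and let $D=R_{t+1}-L_j\geq0$. Since $L_j\leq L_{t+1}$, at least a fraction $1-b$ of the agents is weakly to the right of the midpoint of $L_j$ and $R_{t+1}$. Therefore $g(L_j)\geq(1-b)D/2$, and $G-g(L_j)\leq bD$ by~\eqref{eq:basic}. Together, these imply $(1-b)(G-g(L_j))\leq 2b\,g(L_j)$, that is,
\[
g(L_j)\geq\Big(1-\frac{2b}{1+b}\Big)G\qquad\text{for } j>t.
\]
Setting $\delta=2b(k-t)/(1+b)$, we obtain
\[
\SW(\by^t)\geq n(k-\delta)G
\qquad\text{and}\qquad
\SW(\by^s)-\SW(\by^t)=n\sum_{j=t+1}^{s}\big(g(R_j)-g(L_j)\big)\leq n\delta G.
\]
The inequality $\delta\leq2z$ is equivalent to $b(k-t-z)\leq z$. This is clear if $k-t-z\leq0$, and otherwise follows from $b\leq\theta^*_{t+1}$ and~\eqref{eq:theta}. The ratio is thus at most $1+2z/(k-2z)=\gamma_k$.

If $s<t$, the same argument applies to the reflected line, with $G=g(L_t)$, $b=1-b_t<1-\theta_t^*$ and $\delta=2bt/(1+b)$. Now $\delta\leq 2z$ is equivalent to $b(t-z)\leq z$, which is clear if $t\leq z$ and otherwise follows from~\eqref{eq:theta}.
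\end{proof}

No deterministic mechanism does better.

\begin{theorem}\label{thm:det-lower}
For $k$ facilities and non-optional preferences, every deterministic strategyproof mechanism has approximation ratio at least $\gamma_k$.
\end{theorem}

\begin{proof}
Let $A$ consist of $k$ copies of $0$ and $k$ copies of $2$. For later use, we start with a strategyproof mechanism that may be randomized. Let $\rho$ be its ratio, and let $T$ be the expected number of facilities that it places at $2$. An agent at $x\in[0,2]$ has expected utility $kx+2T(1-x)$. This is strictly increasing in $T$ if $x<1$, and strictly decreasing if $x>1$. By strategyproofness, $T$ does not change when one agent moves within $[0,1)$ or within $(1,2]$.

Fix a rational $a\in(0,1)$ and an $n$ such that $an$ is an integer. In instance $I$, the first $an$ agents are at $0$ and the others are at $1+\varepsilon$. In instance $J$, the first $an$ agents are at $1-\varepsilon$ and the others are at $2$. Moving the agents one at a time shows that $T$ is the same in $I$ and $J$ and does not depend on $\varepsilon\in(0,1)$. As $\varepsilon\to0$, the pair $(g(0),g(2))$ tends to $(1-a,1+a)$ in $I$, and to $(2-a,a)$ in $J$. Comparing with the solutions that put all facilities at $2$ in $I$ and all at $0$ in $J$, we get
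\begin{equation}\label{eq:lower}
1-\frac1\rho\;\geq\;\frac2k\cdot\max\left\{\frac{(k-T)\,a}{1+a},\ \frac{T\,(1-a)}{2-a}\right\}.
\end{equation}
If the mechanism is deterministic, then $T\leq h-1$ or $T\geq h$, and so
\[
1-\frac1\rho\;\geq\;\frac2k\cdot\min\left\{\frac{(k+1-h)\,a}{1+a},\ \frac{h\,(1-a)}{2-a}\right\}.
\]
Let $a$ tend to $\theta^*_h\in(0,1)$. By the equality case of~\eqref{eq:theta}, both terms of the minimum tend to $z$. Hence $\rho\geq k/(k-2z)=\gamma_k$.
\end{proof}

\subsection{Randomized Mechanisms}
The $\RT$ mechanism works as follows. With probability $2/3$, it draws $\theta$ uniformly from $(0,1)$ and runs $\TV(\theta,\dots,\theta)$. With probability $1/6$ each, it returns $\by^0$ or $\by^k$. It is universally strategyproof by Theorem~\ref{thm:tv-sp}.

\begin{theorem}\label{thm:rand}
For $k$ facilities and non-optional preferences, the approximation ratio of $\RT$ is at most $3/2$, and no randomized strategyproof mechanism has a smaller ratio.
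\end{theorem}

\begin{proof}
Let $\Lambda=n\sum_t(R_t-L_t)$. In the vote with a random threshold, $F_t$ goes to $R_t$ with probability $b_t$. By~\eqref{eq:basic}, whichever of $L_t$ and $R_t$ is better,
\[
\max\{g(L_t),g(R_t)\}-\E[g(w_t)]\leq b_t(1-b_t)(R_t-L_t)\leq\frac{R_t-L_t}{4}.
\]
Since some $\by^s$ is optimal, the vote has expected welfare at least $\OPT-\Lambda/4$. Moreover, $g(L_t)+g(R_t)\geq R_t-L_t$, and so $\SW(\by^0)+\SW(\by^k)\geq\Lambda$. The expected welfare of the mechanism is therefore at least $\frac23(\OPT-\Lambda/4)+\Lambda/6=\frac23\OPT$.

For the lower bound, take $a=1/2$ in~\eqref{eq:lower}. Since $\max\{k-T,T\}\geq k/2$, we get $1-1/\rho\geq1/3$.
\end{proof}

\section{General Optional Preferences}\label{sec:general}
We now allow the sets $N_j$ to be arbitrary. The votes for different facilities then have different electorates, so holding them independently could send two facilities to the same element of $A$.

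\subsection{Two Facilities}\label{sec:two}
Let $k=2$. In the sorted multiset $A$, let $L$ and $\ell$ be the first and second elements, and let $R$ and $r$ be the last and second-to-last elements. In particular, $\ell=R$ and $r=L$ when $|A|=2$. If $L$ and $R$ are the same point, all solutions are equivalent. We may therefore rescale the line so that
\[
L=0,\qquad R=1,\qquad \ell,r\in[0,1].
\]
The agents may still be anywhere on the real line. We claim that the set
\[
\mathcal{Y}=\{(L,R),\,(R,L),\,(R,r),\,(r,R),\,(L,\ell),\,(\ell,L)\}
\]
contains an optimal solution. Indeed, if an optimal solution uses neither of the elements $L$ and $R$, then by convexity we can move $F_1$ to one of them without loss. Once a facility is at $L$ or $R$, we can similarly move the other to an extreme element of the remaining multiset.

Call an agent {\em single} if she is affected by one facility, and {\em double} if she is affected by both. Define
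\begin{align*}
B&=\{i: x_i<r/2\}, & S&=B\cup\{\text{single } i: x_i<1/2\},\\
B'&=\{i: x_i>(1+\ell)/2\}, & S'&=B'\cup\{\text{single } i: x_i\geq1/2\}.
\end{align*}
The agents of $B$ weakly prefer $r$ to $L$, and all others weakly prefer $L$ to $r$. The set $B'$ plays the same role for $\ell$ against $R$. Thus $S$ consists of agents who would like all the facilities that affect them to go to the right, and $S'$ of agents who would like them all to go to the left. The sets $S$ and $S'$ are disjoint. The agents outside $S\cup S'$ are all double, and we call them {\em neutral}. Let $a_j,b_j,a'_j,b'_j$ be the fractions of $N_j$ that belong to $S,B,S',B'$, respectively. Then
\[
b_j\leq a_j,\qquad b'_j\leq a'_j,\qquad a_j+a'_j\leq1.
\]

Our deterministic building block, $\LF$, is parameterized by a {\em leader} $F_j$ and a threshold $\theta\in(0,1)$. The other facility $F_f$ is the {\em follower}. If the agents of the leader support one side strongly enough, the leader takes the extreme location on that side, and the agents of the follower vote between the two extreme locations that remain. Otherwise, the agents of the follower decide which facility goes to $L$ and which to $R$. See Mechanism~\ref{mech:lf}. The conditions $a_j>\theta$ and $a'_j>1-\theta$ never hold together.

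\begin{algorithm}[ht]
\caption{$\LF(j,\theta)$}\label{mech:lf}
{\bf Input:} Reported positions\;
{\bf Output:} A solution $\bw=(w_1,w_2)$\;
$f\gets3-j$\;
\uIf{$a_j>\theta$}{
 $(w_j,w_f)\gets(R,r)$ if $b_f>1-\theta$, and $(w_j,w_f)\gets(R,L)$ otherwise\;
}
\uElseIf{$a'_j>1-\theta$}{
 $(w_j,w_f)\gets(L,\ell)$ if $b'_f>\theta$, and $(w_j,w_f)\gets(L,R)$ otherwise\;
}
\Else{
 $(w_j,w_f)\gets(R,L)$ if $a'_f>\theta$, and $(w_j,w_f)\gets(L,R)$ otherwise\;
}
\end{algorithm}

\begin{theorem}\label{thm:lf-sp}
For every $j\in\{1,2\}$ and $\theta\in(0,1)$, $\LF(j,\theta)$ is strategyproof.
\end{theorem}

\begin{proof}
There are three kinds of agents.
\begin{itemize}
\item Suppose that $i$ is affected only by the leader. The leader is placed at $R$ if $a_j>\theta$, or if $a'_j\leq1-\theta$ and $a'_f>\theta$. Otherwise it is placed at $L$. The agent cannot change $a'_f$. If $x_i<1/2$, she prefers $R$, and her true report maximizes $a_j$ and minimizes $a'_j$. If $x_i\geq1/2$, she weakly prefers $L$, and her true report minimizes $a_j$ and maximizes $a'_j$. In neither case can she gain.

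\item Suppose that $i$ is affected only by the follower. She cannot change which of the three branches is executed. Each branch is a threshold vote between two locations for the follower: $r$ against $L$, $\ell$ against $R$, or $L$ against $R$. In each of them, her true report counts as a vote for a location that she weakly prefers.

\item Suppose that $i$ is double. Her utility is
\begin{align*}
d(i,L)+d(i,R)&+\mathbf{1}[a_j>\theta\text{ and }b_f>1-\theta]\cdot\big(d(i,r)-d(i,L)\big)\\
&+\mathbf{1}[a'_j>1-\theta\text{ and }b'_f>\theta]\cdot\big(d(i,\ell)-d(i,R)\big).
\end{align*}
She is counted in both $a_j$ and $b_f$ if her report is below $r/2$, and in neither otherwise. Her true report thus maximizes the first indicator when its coefficient is positive, and minimizes it when the coefficient is negative. The same holds for the second indicator, because she is counted in both $a'_j$ and $b'_f$ if her report is above $(1+\ell)/2$, and in neither otherwise. So her true report maximizes both terms at once. \qedhere
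\end{itemize}
\end{proof}

Let $\omega_j=n_j/(n_1+n_2)$. Our main mechanism, $\RL$, is the following lottery.
\begin{itemize}
\item With probability $2/3$, choose $j\in\{1,2\}$ with probability $\omega_j$, independently choose $\theta$ uniformly from $(0,1)$, and run $\LF(j,\theta)$.
\item With probability $1/6$ each, return $(L,R)$ or $(R,L)$.
\end{itemize}
The weights $\omega_j$ are public, so $\RL$ is universally strategyproof. The next lemma bounds the additive loss of its first component.

\begin{lemma}\label{lem:additive}
Let $\ell,r\in[0,1]$ be arbitrary, and let $\bw$ be the output of $\LF(j,\theta)$ for $j$ and $\theta$ drawn as above. Then, for every $\bo\in\mathcal{Y}$,
\[
\SW(\bo)-\E[\SW(\bw)]\leq\frac{n_1+n_2}{4}.
\]
\end{lemma}

\begin{proof}
We call $(\SW(\bo)-\E[\SW(\bw)])/(n_1+n_2)$ the {\em loss}, and show that it is at most $1/4$. The estimates below use only the weak forms of the inequalities that define $B,S,B',S'$ and their complements. They therefore remain valid under the reflection $x\mapsto1-x$, which exchanges the roles of $L,\ell,B',S'$ with those of $R,r,B,S$.

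We first set up a way to account for the neutral agents. Call $(L,R)$, $(R,L)$, $(R,r)$ and $(r,R)$ the {\em right-sided} solutions. Here $L$, $r$ and $R$ are treated as three different labels, even if some of them are the same point. Given a set $Z$ of neutral agents, define
\[
U(i)=d(i,r)-d(i,L),\qquad
V(i)=\begin{cases} d(i,R)-d(i,r) & \text{if } i\notin Z,\\ -U(i) & \text{if } i\in Z.\end{cases}
\]
Let $U_j$ and $V_j$ be the averages of these quantities over $N_j$, and set
\[
\tilde g_j(L)=0,\qquad \tilde g_j(r)=U_j,\qquad \tilde g_j(R)=U_j+V_j.
\]
Up to an additive constant, $\tilde g_j$ is obtained from $g_j$ by replacing $d(i,R)$ with $d(i,L)$ for all $i\in Z$. The agents of $Z$ are double, and a right-sided solution has exactly one facility at $R$. The replacement therefore changes the welfare of all right-sided solutions by the same amount. Consequently, if $\bo$ is right-sided and $\bw$ is always right-sided, then
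\begin{equation}\label{eq:adjusted}
\text{loss}=\sum_{j\in\{1,2\}}\omega_j\,\E\big[\tilde g_j(o_j)-\tilde g_j(w_j)\big].
\end{equation}

Let $m=\min\{r,1-r\}$. As functions of $x_i$, both $d(i,r)-d(i,L)$ and $d(i,R)-d(i,r)$ are non-increasing. The first has range $[-r,r]$, and equals $0$ at $r/2$ and $-m$ at $1/2$. The second has range $[-(1-r),1-r]$, and equals $m$ at $1/2$. We now distinguish three cases.

\medskip\noindent
{\bf Case 1: $a_1+a_2<1$ and $a'_1+a'_2<1$.}
Fix the leader $F_j$. The outcome $(R,r)$ requires $a_j+b_f>1$, and $(L,\ell)$ requires $a'_j+b'_f>1$, so neither occurs. Since $a'_f<1-a'_j$, the leader is placed at $R$ exactly when $\theta<\max\{a_j,a'_f\}$. We have
\[
\max\{a_j,a'_f\}\in[a_j,1-a'_j]\qquad\text{and}\qquad 1-\max\{a_j,a'_f\}\in[a_f,1-a'_f].
\]
Averaging over the leader, we conclude that $\bw\in\{(L,R),(R,L)\}$, and that each facility $F_j$, $j\in\{1,2\}$, is at $R$ with some probability $q_j\in[a_j,1-a'_j]$. This property is preserved by reflection, so we may assume that $\bo$ is right-sided.

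Let $Z$ be the set of all neutral agents. Then $U(i)$ and $U(i)+V(i)$ can be positive only for $i\in S$, while $V(i)$ and $U(i)+V(i)$ can be negative only for $i\in S'$. Since $a_j\leq q_j$ and $a'_j\leq1-q_j$, we obtain
\[
-(1-q_j)\leq U_j+V_j\leq q_j,\qquad U_j\leq rq_j,\qquad -V_j\leq(1-r)(1-q_j).
\]
For $o_j=R$, $L$ and $r$, the expectation in~\eqref{eq:adjusted} equals, respectively,
\[
(1-q_j)(U_j+V_j),\qquad -q_j(U_j+V_j),\qquad (1-q_j)U_j-q_jV_j.
\]
Each of these is at most $q_j(1-q_j)\leq1/4$, and so is the loss.

\medskip\noindent
{\bf Case 2: $a_1+a_2\geq1$.}
Define
\[
\tau_1=\max\{a_2+b_1-1,\,0\},\qquad \tau_2=\max\{a_1+b_2-1,\,0\}.
\]
Fix the leader $F_j$. If $\theta\geq a_j$, then $\theta\geq1-a_f\geq a'_f\geq b'_f$, and so $(w_j,w_f)=(L,R)$. If $\theta<a_j$, the leader is at $R$, and the follower takes $r$ exactly when $\theta>1-b_f$. Hence
\begin{equation}\label{eq:dist}
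(w_j,w_f)=\begin{cases}
(L,R)&\text{with probability } 1-a_j,\\
(R,r)&\text{with probability } \tau_f,\\
(R,L)&\text{with probability } a_j-\tau_f=\min\{a_j,\,1-b_f\}.
\end{cases}
\end{equation}
By convexity, $\SW(L,\ell)\leq\max\{\SW(L,L),\SW(L,R)\}$, and similarly for $(\ell,L)$. Here $\SW(L,L)$ is given by the usual formula even if $(L,L)$ is infeasible. It thus suffices to bound the loss for $\bo=(L,L)$ and for right-sided $\bo$.

\smallskip\noindent
{\em Case 2.1: $\bo=(L,L)$.}
Fix the leader $F_j$. By~\eqref{eq:basic} and~\eqref{eq:dist},
\begin{align*}
\E[g_j(L)-g_j(w_j)]&\leq a_j(1-a_j)\leq1/4,\\
\E[g_f(L)-g_f(w_f)]&\leq(1-a_j)(1-a_f)+\tau_f(1-b_f).
\end{align*}
If $\tau_f=0$, the last expression is at most $a_f(1-a_f)$, because $1-a_j\leq a_f$. If $\tau_f>0$, it is at most $(1-a_j+\tau_f)(1-b_f)=b_f(1-b_f)$. So the loss is at most $1/4$.

\smallskip\noindent
{\em Case 2.2: $\bo$ is right-sided.}
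After renaming the facilities, we have $o_1=R$ and $o_2\in\{L,r\}$. This time, let $Z$ contain only the neutral agents with $x_i\leq1/2$. These agents satisfy $V(i)=-U(i)\in[0,m]$, and every other agent outside $S$ has $x_i\geq1/2$. This gives the following ranges.
\[
\begin{array}{l|c|ccc}
 & \text{fraction of } N_j & U(i) & V(i) & U(i)+V(i)\\
\hline
i\in B & b_j & [0,r] & [m,1-r] & [0,1]\\
i\in S\setminus B & a_j-b_j & [-r,0] & [m,1-r] & [0,1-r]\\
i\notin S & 1-a_j & [-r,0] & [-(1-r),m] & [-1,0]
\end{array}
\]
Taking averages, for $j\in\{1,2\}$,
\begin{align}
U_j&\leq rb_j, & -U_j&\leq r(1-b_j),\label{eq:U}\\
V_j&\leq(1-r)a_j+m(1-a_j), & -V_j&\leq(1-r)(1-a_j)-ma_j,\label{eq:V}\\
U_j+V_j&\leq rb_j+(1-r)a_j, & -(U_j+V_j)&\leq1-a_j.\label{eq:UV}
\end{align}
Let $P_j$ be the expectation of $\tilde g_j(o_j)-\tilde g_j(w_j)$ given that $F_j$ is the leader, and let $Q_j$ be its expectation given that $F_j$ is the follower. By~\eqref{eq:adjusted},
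\begin{equation}\label{eq:quad}
\text{loss}=\omega_1^2P_1+\omega_2^2P_2+\omega_1\omega_2(Q_1+Q_2).
\end{equation}

As the leader, $F_j$ is at $R$ with probability $a_j$ and at $L$ otherwise. For $o_j=R$, $L$ and $r$, the value of $P_j$ is therefore $(1-a_j)(U_j+V_j)$, $-a_j(U_j+V_j)$ and $(1-a_j)U_j-a_jV_j$, respectively. By \eqref{eq:U}--\eqref{eq:UV} and $b_j\leq a_j$, in all three cases
\begin{equation}\label{eq:P}
P_j\leq a_j(1-a_j).
\end{equation}

The terms $Q_1$ and $Q_2$ may individually exceed $1/4$, so we bound them together. We claim that
\begin{equation}\label{eq:Q}
Q_1+Q_2\leq\max\{\sigma,1/2\},\qquad\text{where }\sigma=a_1a_2+(1-a_1)(1-a_2).
\end{equation}
By \eqref{eq:dist}, \eqref{eq:V} and \eqref{eq:UV},
\begin{equation}\label{eq:Q1}
Q_1=(a_2-\tau_1)(U_1+V_1)+\tau_1V_1\leq(1-r)a_1a_2+rb_1(a_2-\tau_1)+m\tau_1(1-a_1).
\end{equation}
Again by~\eqref{eq:dist},
\[
Q_2=\begin{cases}
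-(1-a_1)V_2+(a_1-\tau_2)U_2 & \text{if } o_2=r,\\
-(1-a_1)V_2-(1-a_1+\tau_2)U_2 & \text{if } o_2=L.
\end{cases}
\]
\begin{itemize}
\item Suppose that $o_2=r$, or that $o_2=L$ and $\tau_2>0$. In the first situation $0\leq a_1-\tau_2\leq1-b_2$, and in the second $1-a_1+\tau_2=b_2$. In both, \eqref{eq:U} shows that the term of $Q_2$ involving $U_2$ is at most $rb_2(1-b_2)\leq r/4$. By~\eqref{eq:V},
\[
Q_2\leq(1-r)(1-a_1)(1-a_2)-ma_2(1-a_1)+r/4.
\]
We add this to~\eqref{eq:Q1}. Since $\tau_1\leq a_2$, the two terms involving $m$ have a non-positive sum. Also, $b_1(a_2-\tau_1)\leq b_1(1-b_1)\leq1/4$. Hence $Q_1+Q_2\leq(1-r)\sigma+r/2$.

\item Suppose that $o_2=L$ and $\tau_2=0$. Then $Q_2=-(1-a_1)(U_2+V_2)\leq(1-a_1)(1-a_2)$ by~\eqref{eq:UV}. Adding~\eqref{eq:Q1} and using $m\leq r$, we get
\[
Q_1+Q_2\leq(1-r)\sigma+r\big[\,b_1(a_2-\tau_1)+(1-a_1)(1-a_2+\tau_1)\,\big].
\]
If $\tau_1=0$, the bracket is at most $\sigma$, since $b_1\leq a_1$. If $\tau_1>0$, it equals $b_1(1-b_1)+(1-a_1)b_1\leq2b_1(1-b_1)\leq1/2$.
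\end{itemize}
This proves~\eqref{eq:Q}. Now write $\alpha_j=|a_j-1/2|$. Then $a_j(1-a_j)=1/4-\alpha_j^2$ and $\sigma=1/2+2(a_1-1/2)(a_2-1/2)\leq1/2+2\alpha_1\alpha_2$. Substituting \eqref{eq:P} and~\eqref{eq:Q} into~\eqref{eq:quad}, and using $\omega_1+\omega_2=1$, we obtain
\begin{align*}
\text{loss}&\leq\omega_1^2\Big(\frac14-\alpha_1^2\Big)+\omega_2^2\Big(\frac14-\alpha_2^2\Big)+\omega_1\omega_2\Big(\frac12+2\alpha_1\alpha_2\Big)\\
&=\frac14-(\omega_1\alpha_1-\omega_2\alpha_2)^2\leq\frac14.
\end{align*}

\medskip\noindent
{\bf Case 3: $a'_1+a'_2\geq1$.}
Fix the leader $F_j$. If $\theta<1-a'_j$, then $\theta<a'_f\leq1-b_f$, and so $(w_j,w_f)=(R,L)$. If $\theta>1-a'_j$, the leader is at $L$, and the follower takes $\ell$ exactly when $\theta<b'_f$. Thus $(w_j,w_f)$ is $(R,L)$ with probability $1-a'_j$, is $(L,\ell)$ with probability $\max\{a'_j+b'_f-1,0\}$, and is $(L,R)$ otherwise. This is the reflection of~\eqref{eq:dist}, so the analysis of Case~2 applies.
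\end{proof}

The main result now follows.

\begin{theorem}\label{thm:main}
For two facilities and general optional preferences, $\RL$ is universally strategyproof and has approximation ratio $3/2$. No randomized strategyproof mechanism has a smaller ratio.
\end{theorem}

\begin{proof}
Universal strategyproofness follows from Theorem~\ref{thm:lf-sp}. Every agent satisfies $d(i,L)+d(i,R)\geq1$, and so $\SW(L,R)+\SW(R,L)\geq n_1+n_2$. Since $\mathcal{Y}$ contains an optimal solution, Lemma~\ref{lem:additive} shows that the expected welfare of $\RL$ is at least
\[
\frac23\Big(\OPT-\frac{n_1+n_2}{4}\Big)+\frac{n_1+n_2}{6}=\frac23\,\OPT.
\]
The lower bound is due to \citet{KV24}, and is also the case $k=2$ of Theorem~\ref{thm:rand}.
\end{proof}

Neither Theorem~\ref{thm:lf-sp} nor Lemma~\ref{lem:additive} uses any relation between $\ell$ and $r$. We can therefore also treat the model of \citet{HLF25}. It has the same utilities, private positions and public preferences as ours, but the agents lie in $[0,1]$, and the solutions are all pairs in $[0,1]^2$ with $|y_1-y_2|\geq\Delta$ for a given $\Delta\in[0,1]$.

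\begin{corollary}\label{cor:distance}
For two obnoxious facilities in $[0,1]$ with optional preferences and any minimum distance $\Delta\in[0,1]$, there is a universally strategyproof mechanism with approximation ratio at most $3/2$.
\end{corollary}

\begin{proof}
Set $L=0$, $\ell=\Delta$, $r=1-\Delta$ and $R=1$. The feasible region is a union of two possibly degenerate triangles whose vertices are the elements of $\mathcal{Y}$. The social welfare is convex, so it is maximized at one of these vertices. All outputs of $\RL$ are feasible, and the upper bound argument of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\subsection{More Facilities}\label{sec:many}
By Theorems~\ref{thm:rand} and~\ref{thm:main}, optional preferences do not increase the optimal randomized ratio for two facilities. For larger numbers of facilities they can.

\begin{theorem}\label{thm:many}
For $k$ facilities and general optional preferences, and for every integer $s$ with $1\leq s<k$, every randomized strategyproof mechanism has approximation ratio at least
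\[
\frac{k(k+s)}{k^2-ks+2s^2}.
\]
In particular, the best ratio is at least $35/23$ for $k=5$, and is larger than $3/2$ for every $k\geq7$.
\end{theorem}

\begin{proof}
Let $A$ consist of $s$ copies of $0$ and $k-s$ copies of $2$. There are $k$ agents, and agent $j$ is affected only by $F_j$. Fix $\varepsilon\in(0,1)$. For a set $H$ of agents, consider the instance in which the agents of $H$ are at $2$ and the others are at $1+\varepsilon$. Let $\pi_j(H)$ be the probability that $F_j$ is placed at $0$ in this instance. All elements of $A$ must be used, so $\sum_j\pi_j(H)=s$. At both of her possible positions, agent $j$ strictly prefers $F_j$ to be at $0$. Strategyproofness thus gives $\pi_j(H)=\pi_j(H\setminus\{j\})$.

For $0\leq t<k$, let $\bar\pi_t$ be the average of $\pi_j(H)$ over all pairs $(j,H)$ with $|H|=t$ and $j\notin H$. Averaging the identity $\sum_j\pi_j(H)=s$ over the sets of size $t$ gives
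\[
k\bar\pi_0=s,\qquad t\,\bar\pi_{t-1}+(k-t)\,\bar\pi_t=s\quad(1\leq t<k).
\]
By induction, $\bar\pi_t=s/k$ for all $t$. Averaged over the sets $H$ of size $s$, the expected total utility of the agents of $H$ is therefore $2s\,\bar\pi_{s-1}=2s^2/k$. So, for some such $H$, the expected welfare is at most $2s^2/k+(k-s)(1+\varepsilon)$. Placing exactly the facilities of $H$ at $0$ gives welfare $2s+(k-s)(1-\varepsilon)$. Letting $\varepsilon\to0$ proves the bound.

For $(k,s)=(5,2)$ the bound equals $35/23$. It exceeds $3/2$ exactly when $(k-2s)(k-3s)<0$, that is, when $k/3<s<k/2$. For $k\geq7$ this interval has length greater than $1$, and so contains an integer.
\end{proof}

\section{Open Problems}
Together with the deterministic bounds of \citet{KV24}, Theorem~\ref{thm:main} settles the approximation of the social welfare for two facilities at candidate locations on the line. For general preferences and $k\geq3$ facilities, we do not know the optimal deterministic or randomized ratio. Theorem~\ref{thm:many} does not exclude a ratio of $3/2$ for $k\in\{3,4,6\}$. As $k$ grows, its bound with the best choice of $s$ tends to $(5+4\sqrt2)/7$, and we do not know whether this can be matched. In the minimum-distance model the facilities may use the whole segment, so the lower bound of $3/2$ does not carry over, and a gap remains between Corollary~\ref{cor:distance} and the lower bound of \citet{HLF25}. Finally, $\RL$ relies on knowing which facilities affect each agent, and one may ask what can be achieved when this information is private as well.

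\end{document}
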